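# On Statistical Operator Correction in Three-Dimensional Photoacoustic Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast models for photoacoustic tomography discard waves that reach the detector beyond a threshold angle. We ask how well a correction with Lipschitz constant $L$ can restore the accurate data. We treat the continuum model with an infinite planar detector in three dimensions and any threshold strictly between $0^\circ$ and $90^\circ$. The phantoms are binary, and are obtained by thresholding a Matérn field of smoothness $s>2$ conditioned to give nondegenerate edges. The worst-case error of any correction decays at best like a power of $\log L$, and so does the mean error of any affine correction. In contrast, the smallest mean error of a nonlinear correction is $L^{-s/(3s-3)+o(1)}$.

This rests on a stability theorem for invisible edges. Among binary phantoms of nearly the same regularity, almost every phantom is determined by its thresholded data with Hölder stability in $L^2$ of every order below $s/(4s-3)$, and this threshold is sharp. We also construct a forward correction for which, with high probability, global minimisers of the corrected variational problem over this class obey the error bound of the accurate operator, up to the correction error.

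## 1. Introduction

Accurate forward models are often too costly for iterative reconstruction, particularly in three dimensions. Lunz, Hauptmann, Tarvainen, Schönlieb and Arridge [13] proposed to replace the accurate operator $A:X\to Y$ by $F\circ\widetilde A$, where $\widetilde A$ is a cheap approximation and $F:Y\to Y$ is learned. An image is then reconstructed from data $y$ by minimising

$$\mathcal L_F(v)=\tfrac12\|F(\widetilde Av)-y\|_Y^2+\lambda R(v).\tag{1.1}$$

Their main example is a model for photoacoustic tomography (PAT), taken from [5], which retains only a cone of spatial frequencies.

The correction therefore has to supply information that the model has discarded. It is argued in [13, Section 2.2] that this is generally impossible *uniformly*, that it may be possible *statistically*, in the mean over structured images, and that nonlinear corrections should outperform linear ones. Convergence results assume that a sufficiently accurate model is available. This applies to [13], and to later work on optimisation near the training manifold [6] and on surrogate Landweber iteration [3].

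In this paper we determine how accurate a stable correction can be. Some stability requirement is needed, since $\widetilde A$ is injective on compactly supported images and the unbounded map $A\widetilde A^{-1}$ is formally exact. We bound the Lipschitz constant of $F$ by $L$. For the three-dimensional thresholded model, and the random binary phantoms of smoothness $s>2$ defined in Section 2, we obtain the following.

| Correction | Error criterion | Smallest possible error | Theorem |
|---|---|---|---|
| nonlinear | worst case | at least $c(\log L)^{-3}$ | 3.1 |
| affine | mean | at least $c(\log L)^{-6}$ | 3.2 |
| nonlinear | mean | $L^{-s/(3s-3)+o(1)}$ | 4.5, 5.2 |

An algebraic rate thus requires both nonlinearity and the statistical criterion. Its exponent exceeds $1/3$ and does not depend on the threshold angle.

These results also bear on limited-view tomography itself. Edges whose normals lie outside the measured cone are classically called invisible [16], and their presence rules out Hölder stability between Sobolev spaces; see [10, Theorem 20] and [17, Remark 4]. Stability can be restored by finite-dimensional priors [1], and invisible edges have been inferred by learning [2] and by topological methods [9]. We show that in three-dimensional PAT, a $C^k$ bound on the edges of a binary image does not restore Hölder stability, whatever the value of $k$. Nevertheless, Hölder stability holds at almost every phantom of an infinite-dimensional prior (Theorem 4.4). To our knowledge neither statement, nor the sharp exponent, was known.

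The exponent can be understood as follows. A ripple on an edge, of frequency $N$ and height $N^{-s}$, changes the image by $N^{-s/2}$ in $L^2$. In three dimensions it can be oriented so that, on a smooth edge, it is invisible. A random edge also carries ripples in visible directions. The invisible ripple displaces these, which changes the data by $N^{3/2-2s}$. A correction must amplify the second quantity to the first, and this requires $L\approx N^{3(s-1)/2}$.

Two ideas are borrowed. That fine random structure improves visibility is known experimentally from speckle illumination [4]. Multiplying by a polynomial that vanishes on an edge is the principle of annihilating filters [14, 15], which we use in a local and approximate form.

Section 2 fixes the setting. Section 3 proves the limitations of uniform and affine corrections. Section 4 establishes stability, constructs the correction and applies it in (1.1). Section 5 shows that the exponents are optimal, and Appendix A verifies our assumption for PAT.

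### Glossary

| Symbol | Description |
|---|---|
| $V$, $P_V$ | Visible cone, Fourier multiplier with symbol $1_V$ |
| $f$, $u_f$, $\Gamma_f$ | Level-set function, phantom $1_{\{f>0\}}$, edge $\{f=0\}$ |
| $\mathbb P$, $\pi$ | Matérn law, conditioned law |
| $\gamma_*$, $\kappa_*$ | $s/(4s-3)$ and $s/(3s-3)=\gamma_*/(1-\gamma_*)$ |
| $O(\ell^\infty)$ | Bounded by $C_j\ell^j$ for every $j$ |
| $c$, $C$ | Positive constants depending only on the fixed parameters |

## 2. Notions of model correction

### 2.1. Operators

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be an open ball, and let $X=L^2(\Omega)$, with functions extended by zero. Let $Y$ be a Hilbert space.

**Assumption 2.1 (Cone model).** The operators $A,\widetilde A:X\to Y$ are bounded and linear, and

$$\|Ah\|_Y\ge c\|h\|_X,\qquad c\|P_VJh\|_{L^2}\le\|\widetilde Ah\|_Y\le C\|P_Vh\|_{L^2}.$$

Here $V=-V$ is a non-empty open cone. The map $J:X\to L^2(\mathbb R^d)$ is bounded and linear, and $Jh$ has compact support and equals $h$ on $\Omega$.

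This assumption is in force throughout. It makes $\widetilde A$ injective, because the Fourier transform of $Jh$ is analytic.

We say that $V$ *misses a plane* if $\overline V\cap\Pi=\{0\}$ for some two-dimensional subspace $\Pi$. For thresholded PAT this holds exactly when $d\ge3$. The obstruction in Theorem 3.1 therefore does not arise in the planar geometry of the experiments in [13].

### 2.2. Phantoms

For $K\ge1$, let $\mathcal O_K$ be the open set of those $f\in C^2(\overline\Omega)$ for which

$$|f|,\ |\nabla f|,\ |D^2f|<K,\qquad |f|+|\nabla f|>1/K,\qquad f|_{\partial\Omega}<-1/K,\qquad \max f>0.$$

The phantom $u_f=1_{\{f>0\}}\in X$ then vanishes within distance $K^{-2}$ of $\partial\Omega$. Since phantoms are binary, $\|u_f-u_g\|_X^2=\|u_f-u_g\|_{L^1}$. We write

$$\mathcal M(\sigma,B)=\{u_g:\ g\in\mathcal O_K,\ \|g\|_{C^\sigma(\overline\Omega)}\le B\}.$$

We use a level-set prior as in [7]. Fix

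$$s>\max\{2,(d+1)/2\},$$

and let $\mathbb P$ be the law of the centred stationary Gaussian field on $\mathbb R^d$ with

$$\operatorname{Var}\int f\,d\mu=\|\mu\|_{H^{-s-d/2}}^2\tag{2.1}$$

for finite measures $\mu$. This is the Matérn field of smoothness $s$. We use the following standard facts; see [11, 12].

- Its Cameron–Martin space is $H^{s+d/2}(\mathbb R^d)$.
- Every non-empty open subset of $C^2(\overline\Omega)$ has positive probability.
- For $\sigma<s$, we have $\mathbb P(\|f\|_{C^\sigma(\overline\Omega)}>t)\le Ce^{-ct^2}$.

Fix any non-empty open set $\mathcal O\subset\mathcal O_K$ and put $\pi=\mathbb P(\,\cdot\mid f\in\mathcal O)$. For example, $\mathcal O$ may be all of $\mathcal O_K$, or a neighbourhood of a function describing a ball or a smooth vessel tree.

### 2.3. Uniform and statistical errors

Put $e_F(u)=\|F(\widetilde Au)-Au\|_Y$. The uniform error of $F$ is $\sup_{f\in\mathcal O}e_F(u_f)$. Its statistical error is $\mathbb E_\pi e_F(u_f)$, the population version of the training loss in [13]. Our main object is

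$$\mathcal E(L)=\inf\{\mathbb E_\pi e_F(u_f):\ F:Y\to Y\text{ is }L\text{-Lipschitz}\}.$$

### 2.4. Integrals over edges

We write $S_f(\phi)=\int_{\{f=0\}}\phi\,|\nabla f|^{-1}d\mathcal H^{d-1}$. A family of functions is *Gevrey bounded* if $|\partial^\alpha\phi|\le C^{|\alpha|+1}(\alpha!)^2$ with a common constant. This property is preserved by differentiation, by products, and by composition with functions analytic near the closure of the range. There exist compactly supported Gevrey cut-offs, and their Fourier transforms are $O(e^{-c\sqrt{|\xi|}})$.

**Lemma 2.2 (Edge integrals).** *Let $U$ be bounded, open and convex, and let $\phi\in C^1_c(U)$.*

*(i) Suppose that the functions $f_t=f+tr$, $0\le t\le1$, are bounded in $C^2(U)$ and satisfy $\partial_df_t\ge c$. Then*

$$\int\phi\,(1_{\{f+r>0\}}-1_{\{f>0\}})=\int_0^1S_{f_t}(r\phi)\,dt,\tag{2.2}$$

$$|S_{f+r}(\phi)-S_f(\phi)|\le C\sup_tS_{f_t}\big(|r||\nabla\phi|+(|r|+|\nabla r|)|\phi|\big).\tag{2.3}$$

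*(ii) Let $0<\ell\le1$. Suppose that on $U$ we have $\partial_df\ge c$ and $|D^j\nabla f|+|D^j\phi|\le C_j\ell^{-j}$ for all $j\ge0$, and that $\zeta\ne0$ makes an angle at least $c$ with the line $\mathbb R\nabla f$. Then, for every $n$,*

$$|S_f(\phi e^{i\zeta\cdot x})|+\Big|\int_{\{f>0\}}\phi e^{i\zeta\cdot x}\Big|\le C_n'(\ell|\zeta|)^{-n}.$$

*If $\nabla f$ and $\phi$ range over Gevrey bounded families, the bound improves to $Ce^{-c\sqrt{|\zeta|}}$.*

*Proof.* Approximate the Heaviside function by smooth functions and differentiate in $t$. This gives (2.2). After an integration by parts in $x_d$ it also gives

$$\frac d{dt}S_{f_t}(\phi)=-S_{f_t}\big(\partial_d(r\phi/\partial_df_t)\big),$$

which implies (2.3).

For (ii), let $\zeta^\top$ be the component of $\zeta$ orthogonal to $\nabla f$, and put $W=\zeta^\top/|\zeta^\top|^2$. Then $W\cdot\zeta=1$ and $W\cdot\nabla f=0$. Integration by parts along $W$ therefore replaces $\phi$ by $i\operatorname{div}(\phi W)$ in either integral. Since $|D^jW|\le C_j|\zeta|^{-1}\ell^{-j}$, repeating this $n$ times gives the first bound.

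In the Gevrey case, use the submultiplicative norms $\|\phi\|_\tau=\sum_\alpha\tau^{|\alpha|}(\alpha!)^{-2}\|\partial^\alpha\phi\|_\infty$. For small $\tau_0$, both $\|\phi\|_{\tau_0}$ and $|\zeta|\|W\|_{\tau_0}$ are bounded. Moreover $\|\partial_j\phi\|_{\tau'}\le C(\tau-\tau')^{-2}\|\phi\|_\tau$ for $\tau_0/2\le\tau'<\tau\le\tau_0$. Lowering $\tau$ by $\tau_0/(2n)$ at each integration gives the bound $C(Cn^2/|\zeta|)^n$. Take $n$ to be the integer part of a small multiple of $\sqrt{|\zeta|}$. ∎

## 3. Uniform and affine corrections

### 3.1. A patch with invisible ripples

Suppose that $V$ misses a plane $\Pi$, and rotate coordinates so that $\Pi=\operatorname{span}(e_1,e_d)$. Fix a polynomial $f_0\in\mathcal O$. Let $x_0$ minimise $x_d$ over the closure of $\{f_0>0\}\cap\Omega$. Then $\nabla f_0(x_0)$ is a positive multiple of $e_d$.

For $\xi\in V$ and $t\in\mathbb R$, the distance from $te_1-\xi$ to $\mathbb Re_d$ is at least $\max\{c|\xi|,|t|-|\xi|\}$, and hence at least $c'(|t|+|\xi|)$. Consequently there is $\eta\in(0,1/2)$ with the following property. If $\xi\in V$, $|k-te_1|\le\eta|t|$ and $|\nu-\nabla f_0(x_0)|\le2\eta$, then

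$$\nu_d\ge c,\qquad |k-\xi|\ge c(|t|+|\xi|),\qquad \angle(k-\xi,\mathbb R\nu)\ge c.\tag{3.1}$$

Choose small cubes $Q\Subset U\Subset\Omega$ centred at $x_0$. We require that $|\nabla f_0-\nabla f_0(x_0)|\le\eta$ on $U$, and that $\Gamma_{f_0}$ crosses $Q$ as a graph over its base $Q'$, away from the top and bottom faces. Fix a Gevrey cut-off $b\in C_c^\infty(U)$ equal to one near $\overline Q$.

If $g$ is sufficiently $C^1$-close to $f_0$, then (3.1) applies to $\nu=\nabla g(x)$ for $x\in U$, and $\Gamma_g$ crosses $Q$ as a graph $x_d=\varphi_g(x')$. If in addition $a$ is small in $C^1$, then

$$\|u_{g+a}-u_{g-a}\|_X^2=|\{|g|<|a|\}|\ge c\int_{Q'}|a(x',\varphi_g(x'))|\,dx'.\tag{3.2}$$

Indeed, by the Lipschitz bounds, $|g|<|a|$ on a vertical segment of length $c|a(x)|$ through each $x\in\Gamma_g\cap Q$.

### 3.2. The worst case

**Theorem 3.1 (No algebraic rate for uniform correction).** *Suppose that $V$ misses a plane, and let $k\ge3$ be an integer. There are $B,c>0$ such that, for large $L$, every $L$-Lipschitz $F$ satisfies*

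$$\sup\{e_F(u_f):\ f\in\mathcal O,\ \|f\|_{C^k}\le B\}\ge c(\log L)^{-k}.$$

*On the same class, no estimate $\|u-v\|_X\le C\|\widetilde A(u-v)\|_Y^\gamma$ holds with $\gamma>0$.*

*Proof.* Let $f_\pm=f_0\pm N^{-k}b\sin(Nx_1)$. For large $N$ these functions lie in $\mathcal O$ and are bounded in $C^k$. By (3.2), the difference $h=u_{f_+}-u_{f_-}$ satisfies $\|h\|_X\ge cN^{-k/2}$.

We have $h(x)=H(x,Nx_1)$, where

$$H(x,\theta)=1_{\{f_0+N^{-k}b\sin\theta>0\}}(x)-1_{\{f_0-N^{-k}b\sin\theta>0\}}(x).$$

This function is odd in $\theta$, so its zeroth Fourier coefficient in $\theta$ vanishes. For almost every $x$ it is continuous at $\theta=Nx_1$, and its Fejér means converge there boundedly. Hence

$$|\widehat h(\xi)|\le\sum_{j\ne0}\sup_\theta|\widehat H(\xi-jNe_1,\theta)|,$$

where the hat denotes the Fourier transform in $x$. By (2.2),

$$\widehat H(\zeta,\theta)=N^{-k}\sin\theta\int_{-1}^1S_{f_0+\tau N^{-k}b\sin\theta}(be^{-i\zeta\cdot x})\,d\tau.$$

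For $\xi\in V$, (3.1) and the Gevrey case of Lemma 2.2 bound the $j$th term of the sum by $Ce^{-c\sqrt{|j|N+|\xi|}}$. Therefore $\|\widetilde Ah\|_Y\le Ce^{-c\sqrt N}$, which proves the second claim.

For any two images and any $L$-Lipschitz $F$,

$$e_F(u)+e_F(v)\ge\|A(u-v)\|_Y-L\|\widetilde A(u-v)\|_Y.\tag{3.3}$$

The first claim follows by taking $N$ to be a large multiple of $(\log L)^2$. ∎

### 3.3. Affine corrections

Passing to the mean does not help an affine correction. This class contains the mean shift of the approximation error method [8] and every bounded linear regression of $Au$ on $\widetilde Au$.

**Theorem 3.2 (No algebraic rate for affine correction).** *Suppose that $\overline V\ne\mathbb R^d$. For large $L$, every affine $L$-Lipschitz $F$ satisfies $\mathbb E_\pi e_F(u_f)\ge c(\log L)^{-2d}$.*

*Proof.* Fix a polynomial $f_0\in\mathcal O$. Take a small $C^2$-neighbourhood $\mathcal O'$ of $f_0$ on a slightly larger ball, and a small $r>0$. For $f\in\mathcal O'$ and $|z|\le r$ we then have $f(\cdot-z)\in\mathcal O$ and $u_{f(\cdot-z)}=u_f(\cdot-z)$. Let $\beta$ be a Gevrey probability density supported in $\{|z|\le r\}$. By stationarity,

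$$\mathbb E_\pi e_F(u_f)\ge\mathbb E\big[1_{\mathcal O'}(f)\,I(u_f)\big],\qquad I(u):=\int\beta(z)\,e_F(u(\cdot-z))\,dz.$$

It suffices to bound $I(u)$ from below for every $u=u_f$ with $f\in\mathcal O'$.

Choose a unit vector $\nu\notin\overline V$. Let $\psi$ be a Schwartz function with $\widehat\psi\ge0$ and $\widehat\psi(\nu)>0$, whose spectrum is a small ball about $\nu$ disjoint from $\overline V$. The integral of $\psi$ over $\{\nu\cdot x>0\}$ is a non-zero multiple of $\int\widehat\psi(t\nu)\,dt/t$, so it does not vanish.

At some $x_*\in\Gamma_f$ the gradient of $f$ points along $\nu$. By the $C^2$ bounds, $\int N^d\psi(N(x-x_*))u(x)\,dx$ converges to the above half-space integral, uniformly in $f$. For large $N$, Parseval's identity therefore gives $\zeta\in N\operatorname{supp}\widehat\psi$ with $|\widehat u(\zeta)|\ge cN^{-d}$.

Complexify the spaces and set $h=u*(\beta e^{i\zeta\cdot})$, so that $\widehat h(\xi)=\widehat u(\xi)\widehat\beta(\xi-\zeta)$. Then

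$$\|Ah\|_Y\ge c|\widehat h(\zeta)|\ge cN^{-d},\qquad \|\widetilde Ah\|_Y+|\widehat\beta(-\zeta)|\le Ce^{-c\sqrt N}.$$

We may assume that $\|F(0)\|_Y\le CL$, since otherwise $e_F\ge1$ on all phantoms. Integrating the residual $F(\widetilde Au(\cdot-z))-Au(\cdot-z)$ against $\beta(z)e^{i\zeta\cdot z}$ gives

$$I(u)\ge cN^{-d}-CLe^{-c\sqrt N}.$$

Take $N$ to be a large multiple of $(\log L)^2$. ∎

## 4. Statistical correction

In this section $V$ is any cone allowed by Assumption 2.1, however narrow.

Fix $0<\gamma<\gamma_*$. For a small $\varepsilon>0$ and $\delta\to0$, define

$$\sigma=s-\varepsilon,\quad \ell=\delta^{1/(2s-3/2)},\quad \Lambda=\ell^{-\varepsilon},\quad \rho=\ell^{s-1-2\varepsilon},\quad \rho_*=\ell^{s-1}\Lambda^{-s-d/2-1}.$$

We shall examine edges in windows of radius $\ell$. After rescaling a window to unit size, $\rho$ and $\rho_*$ will be upper and lower bounds for the roughness of the edge.

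We choose $\varepsilon$ so small that $\sigma>2$ is not an integer and

$$\Lambda\rho^2+\ell^{-d/2}\delta=o(\rho_*),\qquad \ell\rho^2/\rho_*=o(\delta^{2\gamma}).\tag{4.1}$$

This is possible because $s>(d+1)/2$ and $\gamma(4s-3)<s$. Put $n=\lfloor\sigma\rfloor$.

### 4.1. Random edges are rough in visible directions

Consider a grid of spacing $\ell/(16K^2\sqrt d)$. For $f\in\mathcal O_K$, call a grid point $z\in\Omega$ an *edge point* if $|f(z)|\le\ell/(16K)$. For small $\ell$ the definition of $\mathcal O_K$ gives the following.

- There are at most $C\ell^{1-d}$ edge points.
- Every point of $\Gamma_f$ lies within $\ell/16$ of an edge point.
- At an edge point, $|\nabla f(z)|\ge1/(2K)$ and $B(z,\ell)\subset\Omega$.

At an edge point we use coordinates $y=(y',y_d)=(x-z)/\ell$. We relabel and orient the axes so that $\partial_df(z)\ge|\nabla f(z)|/\sqrt d$, and write $\langle\phi,u\rangle_z=\int\phi(y)u(z+\ell y)\,dy$.

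Fix two non-parallel unit vectors in $V$. Let $\omega$ be the one making the larger angle with $\mathbb R\nabla f(z)$, so that this angle is at least $c$. Ties are broken by a fixed rule. Fix $w\in C_c^\infty(B(0,1))$ with $0\le w\le1$ and $w=1$ on $B(0,1/2)$. Our test functions are the wave packets

$$w_j(y)=w(y)\cos(j\Lambda\,\omega\cdot y),\qquad j=1,\dots,m.$$

For a polynomial $q(y')$, put $\|q\|=\sup_{|y'|\le1}|q(y')|$.

**Lemma 4.1 (Visible roughness).** *For every $p>0$ there is $m$ such that, for small $\delta$, there is a measurable set $\mathcal G_\delta\subset\mathcal O_K$ with $\mathbb P(\mathcal O_K\setminus\mathcal G_\delta)\le\delta^p$ and the following property. Every $f\in\mathcal G_\delta$ satisfies $\|f\|_{C^\sigma}\le\log(1/\delta)$ and*

$$\max_{j\le m}|\langle qw_j,u_f\rangle_z|\ge\rho_*\|q\|\tag{4.2}$$

*for all edge points $z$ and all polynomials $q(y')$ of degree at most $n$.*

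*Proof.* The norm bound fails with probability $O(\delta^\infty)$.

Fix a grid point $z$ and condition on the derivatives of $f$ at $z$ up to order $n$. Let $n_0$ be their number. We need only consider values that are compatible with $f\in\mathcal O_K$, with the norm bound, and with $z$ being an edge point. These values determine the axes and $\omega$. They also determine the Taylor polynomial $T$ of degree $n$ of $f_z(y)=f(z+\ell y)/\ell$.

On the unit ball, $T$ differs from its affine part by $o(1)$ in every $C^j$ norm. Its zero set is therefore a graph of bounded slope that meets $B(0,1/4)$.

*Linearisation.* Fix $q$ with $\|q\|=1$, and set $Z_j=S_T(qw_jf_z)$. Under the norm bound, $\|f_z-T\|_{C^2(B(0,1))}\le\rho$. Lemma 2.2(ii) gives $\int_{\{T>0\}}qw_j=O(\ell^\infty)$. Applying (2.2) and (2.3) with $r=f_z-T$, and using $T=0$ on its zero set, we find

$$\langle qw_j,u_f\rangle_z=Z_j+O(\Lambda\rho^2)=Z_j+o(\rho_*).\tag{4.3}$$

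*Covariance.* Regard $T$ as a fixed polynomial, and let $\Sigma$ be the covariance matrix of the linear functionals $Z_j$ under the unconditioned law. For a unit vector $\alpha\in\mathbb R^m$ put $\phi=q\sum_j\alpha_jw_j$. Expanding the products of cosines and applying Lemma 2.2(ii) gives

$$S_T(\phi^2)=\tfrac12S_T(q^2w^2)+O(\Lambda^{-1})\ge c.$$

Here we used that $w=1$ on a piece of the graph of fixed size, together with the equivalence of norms on polynomials of degree at most $n$.

The function $\ell\phi((\cdot-z)/\ell)$ has $H^{s+d/2}$ norm at most $C\ell^{1-s}\Lambda^{s+d/2}$. The functional $\sum_j\alpha_jZ_j$ takes the value $S_T(\phi^2)$ on it. By (2.1) and duality,

$$(\alpha^{\mathsf T}\Sigma\alpha)^{1/2}\ge c\,\ell^{s-1}\Lambda^{-s-d/2}=c\Lambda\rho_*.$$

Conditioning a Gaussian vector on $n_0$ jointly Gaussian variables subtracts from its covariance a positive semidefinite matrix of rank at most $n_0$. The conditional covariance of $(Z_j)$ thus has at least $m-n_0$ eigenvalues no smaller than $(c\Lambda\rho_*)^2$. Bounding the density in these directions shows that the conditional probability of $\max_j|Z_j|\le3\rho_*$ is at most $C_m\Lambda^{n_0-m}$.

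*Union bound.* The unit sphere of the polynomials $q$ has a net of mesh $\rho_*/|B(0,1)|$ with at most $C\rho_*^{-n_0}$ elements. Suppose that $\max_j|Z_j|>3\rho_*$ for each of them. Then (4.3) and the bound $|\langle qw_j,u_f\rangle_z|\le|B(0,1)|\|q\|$ give (4.2) for all $q$.

Summed over the grid, the probability of failure is at most $C_m\ell^{-d}\rho_*^{-n_0}\Lambda^{n_0-m}$. This is $o(\delta^p)$ if $m$ is large. ∎

### 4.2. Stability analysis

We first need a qualitative statement, so that two edges can be compared in common coordinates.

**Lemma 4.2 (Proximity of edges).** *Let $f_i,g_i\in\mathcal O_K$ satisfy $\widetilde A(u_{f_i}-u_{g_i})\to0$. Let $x_i\in\Omega$, and suppose that either $f_i(x_i)\to0$ or $u_{f_i}(x_i)\ne u_{g_i}(x_i)$ for all $i$. Then $f_i(x_i)$ and $g_i(x_i)$ tend to zero, and so does the angle between $\nabla f_i(x_i)$ and $\nabla g_i(x_i)$.*

*Proof.* Every subsequence has a further subsequence along which $x_i\to x$, and $f_i\to f$, $g_i\to g$ in $C^1$. The zeros of $f$ and $g$ are interior, and the gradients do not vanish there. Hence the phantoms converge in $X$, and injectivity of $\widetilde A$ gives $u_f=u_g$ almost everywhere.

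Each limit function changes sign at each of its zeros. It follows that $f$ and $g$ have the same sign everywhere, and the same oriented normal on their common zero set. Under either hypothesis, $x$ belongs to that set. ∎

In the next proposition only one of the two phantoms has to be rough.

**Proposition 4.3 (Stability at one noise level).** *Let $\delta$ be small, let $u=u_f$ with $f\in\mathcal G_\delta$, and let $v\in\mathcal M(\sigma,\log(1/\delta))$. Then*

$$\|\widetilde A(u-v)\|_Y\le\delta\quad\Longrightarrow\quad\|u-v\|_X\le\delta^\gamma.$$

*Proof.* Write $v=u_g$ and $h=u-v$. All terms $o(1)$ below are uniform in $f$, $g$ and the edge point $z$.

*Step 1: common coordinates.* By Lemma 4.2 and the implicit function theorem, there is a cylinder about $z$, of size independent of $\delta$, in which both edges are graphs of bounded slope. Both phantoms equal one above their respective graphs. The $C^\sigma$ norms of the graphs are bounded by a fixed power of $\log(1/\delta)$.

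In the coordinates $y$, write $u=1_{\{y_d>\varphi(y')\}}$ and $v=1_{\{y_d>\psi(y')\}}$. Let $\Phi$ and $\Psi$ be the Taylor polynomials of degree $n$ of $\varphi$ and $\psi$ at the origin. Then

$$|\varphi-\Phi|+|\psi-\Psi|\le\rho\quad\text{for }|y'|\le1,\qquad \|\Phi\|\le C,\qquad\|\Psi\|\le C/\ell.$$

On $\{|y'|\le1\}$, the derivatives of positive order of $\Phi$ and $\Psi$ are bounded. The normals to their graphs differ from the direction of $\nabla f(z)$ by $o(1)$.

*Step 2: annihilation.* We claim that

$$\langle(y_d-\Psi)w_j,v\rangle_z=O(\rho^2),\qquad\langle(y_d-\Phi)w_j,u\rangle_z=O(\rho^2).$$

If $v$ is replaced by $1_{\{y_d>\Psi\}}$, the first integral is $O(\ell^\infty)$ by Lemma 2.2(ii). This replacement only affects the layer $|y_d-\Psi|\le\rho$. That layer has volume $O(\rho)$ in the window, and the integrand is at most $\rho$ there. The second estimate is proved in the same way.

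Since $y_d-\Psi=(y_d-\Phi)+(\Phi-\Psi)$, we obtain

$$\langle(y_d-\Psi)w_j,h\rangle_z=\langle(\Phi-\Psi)w_j,u\rangle_z+O(\rho^2).\tag{4.4}$$

Choose $j$ according to (4.2) with $q=\Phi-\Psi$, and put

$$\phi_z=\frac{(y_d-\Psi)w_j}{1+\|\Psi\|},\qquad b_z=|\langle\phi_z,h\rangle_z|,\qquad D_z=\|\Phi-\Psi\|.$$

Then (4.4) yields

$$\rho_*D_z\le(C+D_z)b_z+C\rho^2.\tag{4.5}$$

*Step 3: the data control $b_z$.* Each $\phi_z$ is the product of $\cos(j\Lambda\omega\cdot y)$ with an amplitude that is bounded in every $C^k$ norm and supported in the unit ball. Regard $\phi_z$ as a function of $x$. Since $\pm\omega\in V$ and $V$ is an open cone, $\|(I-P_V)\phi_z\|_{L^2}=O(\ell^\infty)$.

The supports of these functions lie in $\Omega$ and have bounded overlap. Hence, whenever $\sum_z\alpha_z^2=1$,

$$\Big|\int h\sum_z\alpha_z\phi_z\,dx\Big|\le C\ell^{d/2}\|P_VJh\|_{L^2}+O(\ell^\infty)\le C\ell^{d/2}\delta.$$

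As $dx=\ell^d\,dy$, this means that

$$\Big(\sum_zb_z^2\Big)^{1/2}\le C\ell^{-d/2}\delta.\tag{4.6}$$

In particular $b_z=o(\rho_*)$ by (4.1). We may therefore absorb the term $D_zb_z$ in (4.5), which gives

$$D_z\le C(b_z+\rho^2)/\rho_*=o(1).\tag{4.7}$$

*Step 4: summation.* By (4.7), every point of $\Gamma_f$ lies within $o(\ell)$ of $\Gamma_g$.

Suppose that $h(x)\ne0$. By Lemma 4.2, $x$ lies within $o(1)$ of an edge point, and hence between the two graphs in its cylinder. As the slopes are bounded, the vertical gap between the graphs at $x$ is $o(\ell)$. Thus $x$ lies within $o(\ell)$ of $\Gamma_f$. It follows that the windows $B(z,\ell)$ cover $\{h\ne0\}$.

Using (4.6), (4.7), the Cauchy–Schwarz inequality and $\rho_*\le\rho$, we conclude that

$$\|h\|_X^2\le C\ell^d\sum_z(D_z+\rho)\le C\,\frac{\ell^{1/2}\delta+\ell\rho^2}{\rho_*}.$$

Since $\ell^{1/2}\delta=\ell^{2s-1}\le\ell\rho^2$, the right-hand side is $o(\delta^{2\gamma})$ by (4.1). ∎

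**Theorem 4.4 (Almost sure Hölder stability).** *For every $0<\gamma<s/(4s-3)$ there is $\sigma<s$ with the following property. For $\pi$-almost every $f$ and every $B$, there is a constant $C(f,B)$ such that*

$$\|u_f-v\|_X\le C(f,B)\,\|\widetilde A(u_f-v)\|_Y^\gamma\qquad\text{for all }v\in\mathcal M(\sigma,B).$$

*Proof.* Take $p=1$ in Lemma 4.1. By the Borel–Cantelli lemma, almost every $f$ belongs to $\mathcal G_{2^{-j}}$ for all large $j$.

Put $t=\|\widetilde A(u_f-v)\|_Y$. If $t>0$ is below a threshold depending on $f$ and $B$, apply Proposition 4.3 with the dyadic $\delta\in[t,2t)$. Above that threshold, use $\|u_f-v\|_X^2\le|\Omega|$. The case $t=0$ follows from injectivity. ∎

### 4.3. Obtaining the correction and solving the variational problem

A correction that is accurate only in the mean could create spurious minimisers of (1.1) at atypical phantoms. In [13, Appendix B] this is excluded by assuming uniform accuracy. By Theorem 3.1, such accuracy is unavailable at any algebraic rate when $V$ misses a plane. We instead let the correction penalise inputs that are far from typical data.

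**Theorem 4.5 (Statistical correction).** *Let $0<\kappa<s/(3s-3)$ and $p>0$. There are $\sigma<s$ and $C$ such that, for large $L$, some $CL$-Lipschitz map $F:Y\to Y$ has the following properties.*

*(i) $\mathbb E_\pi e_F(u_f)\le CL^{-\kappa}$.*

*(ii) Put $\mathcal M_L=\mathcal M(\sigma,\log L)$. With $\pi$-probability at least $1-CL^{-p}$, the phantom $u=u_f$ belongs to $\mathcal M_L$ and the following holds for all $y\in Y$, $\lambda\ge0$ and $R:\mathcal M_L\to[0,\infty)$. Every $v\in\mathcal M_L$ with $\mathcal L_F(v)\le\mathcal L_F(u)$ satisfies*

$$\|v-u\|_X\le C\Big(\|y-Au\|_Y+\sqrt{\lambda R(u)}+L^{-\kappa}\Big).\tag{4.8}$$

In particular, (4.8) applies to every global minimiser over $\mathcal M_L$. Without the last term, it is the bound given by the same comparison for the accurate operator.

*Proof.* We may assume that $p\ge1+\kappa$. Choose $\gamma<\gamma_*$ with $\kappa=\gamma/(1-\gamma)$, and put $t_L=L^{-1/(1-\gamma)}$. Then $t_L^\gamma=Lt_L=L^{-\kappa}$. Let

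$$\mathcal G=\{f\in\mathcal O:\|f\|_{C^\sigma}\le\log L\}\cap\bigcap_{2^{-j}\le1/L}\mathcal G_{2^{-j}}.$$

Then $\pi(\mathcal G)\ge1-CL^{-p}$.

Let $f\in\mathcal G$, $v\in\mathcal M_L$ and $t=\|\widetilde A(u_f-v)\|_Y$. If $t\le1/(2L)$, Proposition 4.3 gives $\|u_f-v\|_X\le(2t)^\gamma$. Otherwise $\|u_f-v\|_X\le CLt$ holds trivially. In both cases

$$\|u_f-v\|_X\le CL\max\{t,t_L\}.\tag{4.9}$$

Choose a maximal $t_L$-separated subset $\mathcal N=\{\widetilde Au_i\}$ of the precompact set $\{\widetilde Au_f:f\in\mathcal G\}$. By (4.9), the map $\widetilde Au_i\mapsto u_i$ is $CL$-Lipschitz. It takes values in the closed subspace $X_0\subset X$ of functions vanishing within $K^{-2}$ of $\partial\Omega$.

Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Let $G:Y\to X_0$ be such an extension. Fix a unit vector $\chi\in X$ orthogonal to $X_0$, and define

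$$F(y)=A\big(G(y)+L\operatorname{dist}(y,\mathcal N)\,\chi\big).$$

This map is $CL$-Lipschitz.

For $v\in\mathcal M_L$ put $t(v)=\operatorname{dist}(\widetilde Av,\mathcal N)$. Comparing with a nearest point of $\mathcal N$ and using (4.9) gives

$$\|G(\widetilde Av)-v\|_X\le CL\,(t(v)+t_L).\tag{4.10}$$

For $f\in\mathcal G$ we have $t(u_f)\le t_L$, and so $e_F(u_f)\le CL^{-\kappa}$. For all other phantoms, $e_F(u_f)\le CL$. This proves (i).

For (ii), let $u=u_f$ with $f\in\mathcal G$. Orthogonality of $\chi$ to $X_0$ gives

$$\|F(\widetilde Av)-Au\|_Y\ge c\big(\|G(\widetilde Av)-u\|_X+Lt(v)\big).$$

Together with (4.10), this yields

$$\|v-u\|_X\le C\|F(\widetilde Av)-Au\|_Y+CL^{-\kappa}.$$

Finally, $\mathcal L_F(v)\le\mathcal L_F(u)$ implies

$$\|F(\widetilde Av)-y\|_Y\le e_F(u)+\|y-Au\|_Y+\sqrt{2\lambda R(u)},$$

and (4.8) follows. ∎

## 5. Optimality of the rates

The pairs in Theorem 3.1 are not typical under $\pi$. To bound the mean error from below, we reverse the invisible ripples of a random phantom in a way that preserves the Gaussian law. We use the notation of Section 3.1.

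**Lemma 5.1 (Reflection of invisible ripples).** *Suppose that $V$ misses a plane. Let $\varepsilon>0$ be small and put $\sigma=s-\varepsilon$. For large $N$ there is a field $f'$ with the same law $\mathbb P$ as $f$, such that the following holds with probability at least $c$. Both $f$ and $f'$ lie in $\mathcal O$, both have $C^\sigma$ norm at most $B$, and $h=u_f-u_{f'}$ satisfies*

$$\|h\|_X\ge cN^{-s/2},\qquad\|\widetilde Ah\|_Y\le CN^{3/2-2s+(s+5)\varepsilon}.\tag{5.1}$$

*The constants $B,c,C$ do not depend on $N$.*

*Proof.* *Step 1: the reflection.* Let $E_N$ consist of the functions $b\,\vartheta$, where $\vartheta$ is a real trigonometric polynomial with period cell $Q$ and frequencies within $\eta N$ of $\pm Ne_1$. The number of these frequencies is comparable to $N^d$.

Since $E_N$ is a finite-dimensional subspace of the Cameron–Martin space, we can write $f=g+a$. Here $a$ is a standard Gaussian vector in $E_N$ for the $H^{s+d/2}$ inner product, and $g$ is independent of $a$. Thus $f'=g-a$ has law $\mathbb P$.

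Let $\mathcal O'$ be a small $C^2$-ball about $f_0$. For large $B$, the event

$$\mathcal H=\{f\in\mathcal O',\ \|f\|_{C^\sigma}\le B,\ \|f'\|_{C^\sigma}\le B\}$$

has probability at least $\mathbb P(\mathcal O')/2$.

On $\mathcal H$, the function $a=(f-f')/2$ is bounded in $C^\sigma$. So is its trigonometric factor, which agrees with $a$ near $\overline Q$. All frequencies of that factor have size comparable to $N$, so Bernstein's inequalities give

$$\|D^ja\|_\infty\le C_jN^{j-\sigma}\qquad(j\ge0).\tag{5.2}$$

Since $\sigma>2$, the functions $g$ and $f'$ lie in the ball of twice the radius of $\mathcal O'$ when $N$ is large. We choose $\mathcal O'$ so small that this larger ball lies in $\mathcal O$ and that Section 3.1 applies to a neighbourhood of it.

*Step 2: the images differ.* For $x\in Q$ consider $\phi=b\sum_k\cos(k\cdot(\cdot-x))\in E_N$, where the sum runs over the permitted frequencies. We have $\phi(x)\ge cN^d$ and $\|\phi\|_{H^{s+d/2}}\le CN^{s+d}$. Consequently

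$$\operatorname{Var}a(x)=\sup_{0\ne\phi\in E_N}\frac{\phi(x)^2}{\|\phi\|_{H^{s+d/2}}^2}\ge cN^{-2s}.$$

Condition on $g$, assumed to lie in the larger ball. If the mean of $|a(x',\varphi_g(x'))|$ over $Q'$ is at most $\tau N^{-s}$, then this function is at most $2\tau N^{-s}$ on half of $Q'$. By independence, the variance bound and Markov's inequality, this has conditional probability at most $C\tau$.

Fix $\tau$ with $C\tau\le\mathbb P(\mathcal O')/4$. By (3.2), the first estimate in (5.1) holds on a part of $\mathcal H$ of probability at least $\mathbb P(\mathcal O')/4$.

*Step 3: the data are close.* We prove the second estimate on all of $\mathcal H$. Let $\phi$ have unit $L^2$ norm and spectrum in $V\cap\{|\xi|\le2M\}$, where $M\ge N$. By (2.2),

$$\int\phi h=\int_{-1}^1S_{g+\tau a}(a\phi)\,d\tau.\tag{5.3}$$

We have

$$\int\sup_{x_d}|\phi|^2\,dx'\le2\|\phi\|_{L^2}\|\partial_d\phi\|_{L^2}\le CM,$$

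and the same argument applies to $\nabla\phi$. On every graph under consideration in $U$, the integrals of $|\phi|$ and $|\nabla\phi|$ are therefore at most $CM^{1/2}$ and $CM^{3/2}$, respectively.

Let $\ell\ge1/M$ be small. Suppose that we change the level-set function in (5.3) by a function $r$ with $|D^jr|\le C\ell^{\sigma-j}$ for $j\le2$. By (2.3) and (5.2), the integral changes by at most

$$C\ell^\sigma N^{-\sigma}M^{3/2}.\tag{5.4}$$

Let $g_\ell$ be the convolution of $g$, at scale $\ell$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lfloor\sigma\rfloor$ vanish. On $U$,

$$|D^j(g_\ell-g)|\le C\ell^{\sigma-j}\quad(j\le2),\qquad|D^j\nabla g_\ell|\le C_j\ell^{-j}\quad(j\ge0).$$

For the low frequencies, take $M=N^{1+2\varepsilon}$ and $\ell=N^{-1+\varepsilon}$, and replace $g+\tau a$ by $g_\ell$. Expand $\phi$ and the trigonometric factor of $a$ in exponentials. By (3.1) and Lemma 2.2(ii), each integration by parts gains a factor $N^{-\varepsilon}$. Hence $S_{g_\ell}(a\phi)=O(N^{-\infty})$. By (5.4), the part of $P_Vh$ with $|\xi|\le2M$ has norm at most

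$$CN^{3/2-2\sigma+(\sigma+3)\varepsilon}.$$

For a dyadic shell $M\le|\xi|\le2M$ with $M\ge N^{1+2\varepsilon}$, take $\ell=M^{-1+\varepsilon}\le1/N$, and replace $g+\tau a$ by $g_\ell+\tau a$. Now $a$ itself is an admissible amplitude in Lemma 2.2(ii). Using (3.1) with $t=0$, we obtain $S_{g_\ell+\tau a}(a\phi)=O(M^{-\infty})$. The shell therefore contributes at most

$$CN^{-\sigma}M^{3/2-\sigma(1-\varepsilon)}.$$

These contributions are summable for small $\varepsilon$, and their sum is no larger than a constant times the low-frequency bound. Since $\|\widetilde Ah\|_Y\le C\|P_Vh\|_{L^2}$, this proves (5.1). ∎

**Theorem 5.2 (Sharp exponents).** *Suppose that $V$ misses a plane. Then*

$$\mathcal E(L)=L^{-s/(3s-3)+o(1)}\qquad(L\to\infty).$$

*Moreover, for every $\gamma>s/(4s-3)$ and every $\sigma<s$, the estimate of Theorem 4.4 fails with positive probability for some $B$.*

*Proof.* The upper bound on $\mathcal E$ follows from Theorem 4.5(i).

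For the lower bound, let $N$ be a large multiple of $L^{2/(3s-3-2(s+5)\varepsilon)}$. On the event of Lemma 5.1, inequality (3.3) gives $e_F(u_f)+e_F(u_{f'})\ge cN^{-s/2}$ for every $L$-Lipschitz $F$. As $f$ and $f'$ have the same law,

$$\mathcal E(L)\ge cN^{-s/2}\ge c'L^{-s/(3s-3-2(s+5)\varepsilon)}.$$

Since $\varepsilon$ is arbitrary, the first claim follows.

For the second claim, choose $\varepsilon$ so small that $s-\varepsilon>\sigma$ and $\gamma(2s-\frac32-(s+5)\varepsilon)>s/2$. On the events of Lemma 5.1, the quotient $\|h\|_X/\|\widetilde Ah\|_Y^\gamma$ then tends to infinity with $N$. These events have probabilities bounded below. With positive probability, they therefore occur for infinitely many integers $N$. ∎

## 6. Conclusion

For thresholded PAT in three dimensions and the binary level-set phantoms studied here, the choice between uniform and statistical correction decides whether an algebraic rate is possible. Uniform corrections and affine corrections are limited to logarithmic accuracy. A nonlinear statistical correction attains the exponent $s/(3s-3)$, which cannot be improved, and it can be used in the variational problem over the phantom class.

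Several questions remain open. We have constructed a correction but have not shown that training a network finds it. Theorem 4.5 controls sublevel sets of (1.1) on a nonconvex class, so it does not remove the difficulties with gradient descent described in [13]. We have also not treated discrete aliasing, finite detectors or images with varying intensity, and we have not tracked how the constants depend on the threshold angle.

## Appendix A. The thresholded model for photoacoustic tomography

Let $\overline\Omega\subset\{x_d>0\}$. Consider the wave equation with unit speed, initial pressure $u$ and zero initial velocity. On the detector $\{x_d=0\}$ the pressure is

$$Au(x',t)=(2\pi)^{-d}\int\widehat u(\xi)\,e^{ix'\cdot\xi'}\cos(t|\xi|)\,d\xi.$$

Put $Ju(x)=u(x',x_d)+u(x',-x_d)$. For $|\tau|>|\xi'|$ let $\xi_d=\sqrt{\tau^2-|\xi'|^2}$. The space-time Fourier transform of the data is supported in $\{|\tau|\ge|\xi'|\}$, where it is a constant multiple of

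$$\frac{|\tau|}{\xi_d}\,\widehat{Ju}(\xi',\xi_d).$$

The factor $|\tau|/\xi_d$ is the singular weight in [13, Appendix A].

We let $Y$ be the $L^2$ space on $\{|\tau|>|\xi'|\}$ with weight $\xi_d/|\tau|$, the cosine of the angle of incidence. Since $|d\tau|=(\xi_d/|\tau|)\,d\xi_d$, we obtain

$$\|Au\|_Y=c_d\|Ju\|_{L^2}=\sqrt2\,c_d\|u\|_X.$$

For $0<\theta_{\max}<90^\circ$, the approximate model retains only the components with $|\xi'|<|\tau|\sin\theta_{\max}$. On those components the weight lies between $\cos\theta_{\max}$ and $1$. The same change of variables gives

$$\|\widetilde Au\|_Y=c_d\|P_VJu\|_{L^2}\le2c_d\|P_Vu\|_{L^2},\qquad V=\{\xi:|\xi'|<|\xi|\sin\theta_{\max}\}.$$

Thus Assumption 2.1 holds and $\overline V\ne\mathbb R^d$. If $d\ge3$, then $V$ misses every plane contained in $\{\xi_d=0\}$.
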